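\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Solvent, Constant-Competitive Posting and Pricing for Layer 2 Blockchains with Steady Demand and Arbitrary Bounded Gas Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Solvent, Constant-Competitive Posting and Pricing for Layer 2}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A Layer 2 (L2) blockchain fixes the fee of a transaction on accepting it, and learns its cost only on posting it to Layer 1 (L1). We show that an L2 with no model of gas prices can pay its own way and lose only a constant factor in social cost, which is the sum of posting costs, delay costs and the value of unserved users. Gas prices may be any exogenous sequence, and users form a steady Poisson stream with an unknown demand curve. We assume known upper bounds on prices, values and the arrival rate, and we count at least one block of delay per transaction. Our randomized mechanism (1) never overdraws a finite initial reserve, (2) keeps the arrival rate within capacity with high probability, and (3) has expected social cost at most $200$ times that of a subsidized planner who knows all future prices and users, plus a term independent of the horizon. In general cost sharing, budget balance alone costs a logarithmic factor. We show that this factor returns if users arrive in bursts, and that no flat fee achieves a constant ratio.
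\end{abstract}

\section{Introduction}

A rollup sells a service before it knows the cost. Its sequencer quotes a fee, confirms the transaction at once, and later posts it to L1 in a batch at the gas price of that moment. Wang, Crapis and Moallemi~\cite{wcm} model the posting and pricing decisions together. Demand responds to the fee, users are refunded for delay, and the sequencer must recover its costs and control congestion. They derive a threshold posting policy for a known price law. For linear demand and i.i.d.\ prices, they show that an adaptive rule learns the break-even fee and the congestion fee.

Two basic questions remain.

\begin{enumerate}
\item \textbf{Solvency without a Price Model:} Breaking even on average does not keep a finite treasury from running out, and gas prices need not follow a stable law. A spike can leave the sequencer with a queue that costs far more than it paid. Can the sequencer stay solvent whatever prices do?

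\item \textbf{The Cost of Paying One's Own Way:} A sequencer can always stay solvent by serving nobody. Can it also be efficient? Cost-sharing theory suggests that it cannot, since recovering a single fixed cost from users with private values can raise the social cost by a logarithmic factor~\cite{dmrs,flss}.
\end{enumerate}

We answer both questions with one mechanism. Our contributions are the following.

\begin{enumerate}
\item \textbf{A Solvent and Competitive Mechanism:} Suppose that demand is steady, prices are exogenous, and upper bounds on prices, values and the arrival rate are known. Suppose also that every transaction incurs at least one block of delay. Our mechanism knows neither the demand curve nor a price law. With a finite reserve it is solvent on every sample path, and with high probability it respects the capacity. Its expected social cost is at most $200$ times that of a clairvoyant planner with no budget constraint, plus a constant (Theorem~\ref{thm:main}). The same holds for blob pricing with ratio $400$.

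\item \textbf{A Guarantee at Every Fee Level:} The mechanism chooses among geometrically spaced fees. For each fee, it spends in expectation at most twice as long above that fee as L1 spends without a recent block cheap enough to support it (Theorem~\ref{thm:fees}). The planner must pay for the same stretches of time (Theorem~\ref{thm:lower}).

\item \textbf{Limits:} No flat fee has a constant ratio, and neither does any solvent fee rule that is a deterministic function of past prices. If users arrive in bursts, or if the first block of delay is free, every solvent mechanism loses a logarithmic factor on some instance (Proposition~\ref{prop:limits}).
\end{enumerate}

The logarithm disappears because the sequencer can wait. Let $\lambda(g)$ be the arrival rate at fee $g$. The hard instances of cost sharing have $\lambda(g)\propto 1/g$, so raising the fee excludes users and brings no revenue. But a sequencer that doubles its fee can refund twice as much delay, so its revenue \emph{per batch} scales as $g^2\lambda(g)$. Where this quantity grows, higher fees soon pay for a batch. Where it does not, demand falls like $1/g^2$ and the excluded values form a convergent sum.

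We have not optimized the constant $200$. It is too large to rank mechanisms on a calibrated instance. Its significance is that it does not depend on the demand curve, the market size or the price sequence.

Section~\ref{sec:model} gives the model and Section~\ref{sec:posting} the posting strategy. Section~\ref{sec:pricing} adds the fee mechanism and states the main theorem. Section~\ref{sec:limits} gives the lower bounds. Longer proofs are in the appendix.

\subsection{Literature Review}

Mamageishvili and Felten~\cite{mf} introduced the batch posting problem, and Crapis, Felten and Mamageishvili~\cite{cfm} studied blob posting in equilibrium. At a constant gas price, posting is the TCP acknowledgment problem~\cite{dgs,kkr}. The closest result on posting is due to Bar-On and Mansour~\cite{bm}. They obtain a constant-factor approximation with no assumption on the price law, when one transaction arrives per step and a batch uses a fixed amount of gas. In these competitive results every transaction must be served, and there are no fees or budget.

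On the pricing side, our model and goals come from~\cite{wcm}. Pavloff and Oshitani~\cite{po} derive the optimal trade-off between treasury tracking and fee smoothness, for fixed demand and a fixed posting schedule. Neither paper bounds the loss in efficiency or guarantees solvency. Worst-case welfare guarantees are known for L1 fees~\cite{adm,bn}, where the protocol has no posting cost to recover.

Social cost is the standard efficiency measure for budget-balanced mechanisms, following Roughgarden and Sundararajan~\cite{rs}. Dobzinski et al.~\cite{dmrs} prove a logarithmic lower bound for a single fixed cost. Fu et al.~\cite{flss} show that the logarithm is tight even for known value distributions and cost recovery in expectation. Their search over doubling prices is a static ancestor of our fee levels. We also borrow two ideas from elsewhere. Testing whether nearby users can pay a fixed cost is standard in facility location~\cite{mp}. Following a strategy with a probability that depends on its simulated past gains, so as to lose almost nothing, comes from online learning~\cite{ekmw,kp}. We know of no earlier constant-factor guarantee for a budget-balanced L2 with fee-sensitive demand, even under a known price law.

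\section{Model}\label{sec:model}

We use the model of~\cite{wcm} with general prices and demand, undiscounted costs, and one change in how delay is counted.

\head{Queue Dynamics.} L1 block $t$ occurs at time $t=1,2,\dots$, and \emph{period} $t$ is the interval $(t,t+1)$. In block $t$ the sequencer posts $S_t\le Q_t$ of its $Q_t$ queued transactions, and $A_t$ new ones join in period $t$. Thus $Q_1=0$ and $Q_{t+1}=Q_t-S_t+A_t$.

\head{L1 Gas Prices.} Posting $S>0$ transactions in block $t$ costs $F_t+U_tS$. In~\cite{wcm}, $F_t=b_0P_t$ and $U_t=b_1P_t$ for a gas price $P_t$. We allow any nonnegative sequences with $F_t+U_t\le M$. They are fixed in advance, and $(F_t,U_t)$ is revealed at block $t$. By conditioning, this covers every bounded price process that is independent of the users and of the mechanism's coins.

\head{Arrival Rate.} Users arrive in a time-homogeneous Poisson process and have i.i.d.\ private values. The \emph{demand curve} $\lambda(g)$ is the rate of users with value at least $g$. It is arbitrary, except that $\lambda(0)\le\Lambda$ and $\lambda(g)=0$ for $g>\bar v$. Each user gets a quote in $[0,\infty]$, which may be randomized, and joins if her value is at least the quote. The sequencer observes only the users who join. Write
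\[
H_\lambda(g)=\int_0^g\lambda(y)\,dy .
\]
This concave function is the expected sum of $\min(v,g)$ over the values $v$ that arrive in one period.

\head{Cost Structure.} A transaction that joins in period $s$ and is posted in block $w$ suffers a delay cost $a(w-s)$, where $a>0$, and the sequencer refunds it. The payment in block $t$ is
\[
aQ_t+(F_t+U_tS_t)\mathbf 1_{\{S_t>0\}} .
\]
In~\cite{wcm} the delay cost is $a(w-s-1)$. Section~\ref{sec:limits} shows that the extra block matters. Payments depend only on counts, so whenever we post particular transactions, the sequencer may instead post equally many from the front of the queue. Since $\bar v$ is only an upper bound, we take $\bar v\ge 8a$.

\head{Budget Balance and Congestion.} The \emph{treasury} is an initial reserve $B$, plus fees, minus payments. A mechanism is \emph{solvent} if its treasury is never negative, on any sample path. As in~\cite{wcm}, the rate at which users join should not exceed a target $\bar\lambda\in(0,\Lambda]$.

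\head{Objective Function.} The \emph{social cost} $\SC_T$ is the sum of three terms: the values of the users of periods $1,\dots,T$ who do not join, the payments in blocks $1,\dots,T$, and $(a+M)Q_{T+1}$. The last term bounds the cost of clearing the final queue.

The benchmark is a planner who knows all prices, arrival times and values. It chooses which users of periods $1,\dots,T$ to serve and when to post them. It needs no revenue, and its only constraint is to serve at most $\bar\lambda T$ users in expectation. Let $\OPT_T$ be the least expected sum of its unserved values, delay costs and posting costs. A user of value $v$ costs the planner at least $\min(v,a)$, so
\begin{equation}\label{eq:base}
T H_\lambda(a)\le \OPT_T .
\end{equation}

\section{Posting Strategy}\label{sec:posting}

The core of the mechanism is a \emph{ladder} of fee levels. Higher levels charge more and wait longer. The ladder serves a Poisson substream of the users, with demand curve $\mu\le\lambda$. In Section~\ref{sec:pricing} these will be the users who accept the congestion fee.

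\head{Levels.} Put $\ell_k=2^k$, $d_k=a\ell_k$ and $x_k=8d_k$. Let $J$ be the least integer with $x_J>\bar v$. Level $k\in\{0,\dots,J-1\}$ charges $x_k$ and collects a batch over about $\ell_k$ periods. Put
\[
\mu_k=\mu(x_k),\qquad n_k=\max(1,\mu_k\ell_k),\qquad W=\lceil \max(4M,\bar v)/a\rceil .
\]
The ladder is given estimates $\nu_k$ of the batch sizes $n_k$. We assume for now that
\begin{equation}\label{eq:nu}
\nu_k\le n_k\le 1.02\,\nu_k\qquad\text{for all }k .
\end{equation}
Block $t$ is \emph{$k$-cheap} if $U_t\le d_k$ and $F_t\le\nu_kd_k$. Period $t$ is \emph{$k$-stale} if $t>\ell_k$ and none of the blocks $t-\ell_k+1,\dots,t$ is $k$-cheap. Let $\sigma_k(T)$ be the number of $k$-stale periods up to $T$.

\head{Trials.} Each level runs a sequence of \emph{trials}, at most one at a time. When a trial starts it is labeled \emph{live} or \emph{dry}, by a rule given in Section~\ref{sec:pricing}. A live trial admits users. A dry trial follows the same schedule and admits nobody. A trial of level $k$ keeps two counters. The counter $m$ is the number of periods offered to it, and $z$ is the number of $k$-stale periods since it started, capped at $W$.

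At each time $t$ the ladder takes three steps.
\begin{enumerate}
\item \emph{Post.} Call a trial of level $k$ \emph{ripe} if $m\ge\ell_k$ and block $t$ is $k$-cheap. End every ripe trial, and every trial that has a ripe live trial at a lower level. Post the queued transactions of the trials that end.
\item \emph{Time out.} Also post every transaction of level $k$ that has waited through $W$ periods that are $k$-stale.
\item \emph{Quote.} Go through the levels in increasing order. Period $t$ is \emph{offered} to level $k$ if it is not $k$-stale and no lower level has taken it. Level $k$ then starts a trial if it has none, and increments $m$. If the trial is live, level $k$ \emph{takes} the period and the ladder fee is $f_t=x_k$. If no level takes the period, then $f_t=\infty$.
\end{enumerate}

From now on $m$ and $z$ denote the final counters of a trial, or their limits if it never ends.

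\begin{property}\label{prop:shape}
A trial of level $k$ has $m\le 2\ell_k-1$. Lower levels take fewer than $2\ell_k$ periods while it runs.
\end{property}
\begin{proof}
Suppose the counter reaches $\ell_k$ in period $s$. If the trial is still running in a period $t\ge s+\ell_k$, then none of the blocks $s+1,\dots,t$ is $k$-cheap. So period $t$ is stale and is not offered. This gives the first claim.

A live trial of a lower level can end only in a block with a ripe live trial below level $k$, and such a block also ends our trial. So each level $i<k$ takes periods through at most one trial while ours runs. These periods number at most $\sum_{i<k}(2\ell_i-1)<2\ell_k$. \qed
\end{proof}

\begin{property}\label{prop:margin}
Suppose the labels are independent of the arrivals. Then all payments of the ladder can be charged to its live trials so that, given the labels, the fees minus the charges of a live trial of level $k$ have mean at least $\mu_kd_k(3m-2.5z)$.
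\end{property}
\begin{proof}
See Appendix~\ref{app}. \qed
\end{proof}

A trial therefore earns money in offered periods and loses it in stale ones. The next theorem shows that stale periods are expensive for the planner too.

\begin{theorem}\label{thm:lower}
\textbf{Cost of Stale Periods.} Under \eqref{eq:nu}, for every price sequence and every $T$,
\[
T H_\mu(x_0)+2\sum_{k<J}\mu_kx_k\min_{j\le k}\sigma_j(T)\;\le\;196\,\OPT_T .
\]
This holds even if the planner has no capacity constraint and is responsible only for the ladder's users.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}. \qed
\end{proof}

\section{Layer 2 Pricing}\label{sec:pricing}

If every trial were live, short cheap spells separated by long spikes would drain any reserve. A level must therefore stay out of the market for a while after a spike. It should return at a random time, since a price sequence could place the next spike just after a predictable return.

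\subsection{L2 Fee Mechanism}

Fix a failure probability $0<\delta\le a/(3\bar v)$. The mechanism has four parts.

\head{Fee Rule for Budget Balance.} Each level keeps a \emph{debt} $D$, initially $0$. A new trial is live with probability
\[
q=\exp\bigl(-D/(50W)\bigr),
\]
using a fresh coin. When a trial ends, whether live or dry, the level updates
\[
D\leftarrow\max(0,\,D+z-m).
\]
So each stale period counted by a trial adds one unit of debt, and each offered period repays one.

\head{Fee Rule for Congestion Control.} Each user gets a \emph{floor} $p+a\xi$, with $\xi$ drawn independently and uniformly from $[0,1]$. She is \emph{eligible} if her value is at least her floor. The ladder serves the eligible users, and the quote is
\[
\max(p+a\xi,\,f_t).
\]
Taking the larger of a congestion fee and a cost-recovery fee follows~\cite{wcm}. The noise $\xi$ smooths out jumps in the demand curve. Eligible users arrive at rate $r(p)=(H_\lambda(p+a)-H_\lambda(p))/a$, and we want $p\ge0$ to satisfy
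\begin{equation}\label{eq:floor}
r(p)\le\bar\lambda\qquad\text{and}\qquad p\,(\bar\lambda-r(p))\le H_\lambda(a).
\end{equation}

\head{Calibration.} Before the ladder starts, the mechanism spends $T_0$ periods finding $p$ and the $\nu_k$. It posts each transaction of this phase in the next block.

\begin{proposition}\label{prop:cal}
There is a calibration procedure, with $T_0$ depending only on $a$, $\bar v$, $\Lambda$, $\bar\lambda$ and $\delta$, during which users join at rate at most $\bar\lambda$. Its output satisfies \eqref{eq:nu} and \eqref{eq:floor} with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app}. \qed
\end{proof}

\head{Guard.} The mechanism \emph{credits} itself only the ladder fee $f_t$ of each transaction, and nothing during calibration. Any further revenue is set aside. At a moment when the queue has length $Q$, its \emph{exposure} is
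\[
\text{payments}-\text{credited fees}+(a+M)Q .
\]
The guard fires if an arrival takes the exposure above $B-(a+M)$, or if the action planned for a block would do so. The mechanism then quotes $\infty$ forever. It posts its whole queue at the first opportunity, in place of any planned action.

\subsection{Analysis}

The next two theorems concern the ladder with the debt rule and without the guard. Its periods are numbered from its start, and \eqref{eq:nu} is assumed. Both proofs use the following observation. The ladder's fees never depend on arrivals, and a level's trials never depend on higher levels. Moreover, a level's own labels affect neither its schedule nor its debt. Hence:

\begin{quote}
$(\ast)$ Given the prices and the coins of the levels below $k$, the trials $i=1,2,\dots$ of level $k$ have deterministic periods, counters $m_i,z_i$, starting debts $D_i$ and probabilities $q_i$. Their labels are independent of each other and of the arrivals.
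\end{quote}

\begin{theorem}\label{thm:fees}
\textbf{Low Fees.} For every price sequence, level $k$ and horizon $T$,
\[
\E\,\#\{t\le T: f_t>x_k\}\;\le\;2\min_{j\le k}\sigma_j(T).
\]
\end{theorem}
\begin{proof}
The left side is nonincreasing in $k$, so it suffices to prove the bound $2\sigma_k(T)$. A period with $f_t>x_k$ is either $k$-stale or offered to a dry trial of level $k$. Condition as in $(\ast)$, and suppose $n$ trials start by period $T$. The expected number of periods of the second kind is at most $\sum_{i\le n}(1-q_i)m_i$.

Since $1-q_i\le D_i/(50W)$ and $m_i\le W$, we have $(1-q_i)m_i\le\min(m_i,D_i)$. For $i<n$ this is at most $\min(m_i,D_i+z_i)=D_i+z_i-D_{i+1}$. For $i=n$ it is at most $D_n$. These bounds sum to $\sum_{i<n}z_i\le\sigma_k(T)$. \qed
\end{proof}

In particular, the ladder's expected throughput is at least $\mu(x_k)(T-2\sigma_k(T))$ for every $k$.

\begin{theorem}\label{thm:exposure}
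\textbf{Bounded Exposure.} For every price sequence, with probability at least $1-\delta$ the exposure of the ladder never exceeds
\[
B_1=200\,JW(a+\Lambda\bar v)\ln(100JW/\delta).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app}. \qed
\end{proof}

The guard therefore rarely fires, and its expected cost is small compared with \eqref{eq:base}. This gives the main result.

\begin{theorem}\label{thm:main}
\textbf{Solvency and Efficiency.} Fix $a$, $M$, $\bar v$, $\Lambda$, $\bar\lambda$ and $\delta\le a/(3\bar v)$. Run the mechanism, which uses only these parameters, with reserve
\[
B=B_1+(a+M)(1+\Lambda T_0/\delta).
\]
For every demand curve and price sequence allowed in Section~\ref{sec:model}:
\begin{enumerate}
\item the mechanism is solvent;
\item with probability at least $1-\delta$, the rate at which users join never exceeds $\bar\lambda$;
\item for every horizon $T$,
\[
\E[\SC_T]\;\le\;200\,\OPT_T+B+\Lambda\bar vT_0 .
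\]
\end{enumerate}
The guard fires with probability at most $3\delta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}. \qed
\end{proof}

If the demand curve is known, we can take $T_0=0$, and part 2 then holds surely. The reserve grows as $M\log M$ in the price bound, which is close to necessary. A sequencer with $B<M-\bar v$ cannot safely accept its first transaction, because prices may stay at their maximum while nobody else arrives.

The theorem also covers blob transactions, which~\cite{wcm} leaves for future work.

\begin{corollary}
Suppose posting $S>0$ transactions costs $G_t+P_t\lceil S/C\rceil$, where $C\ge1$ is the blob capacity and the number of blobs is not capped. Let the execution cost $G_t$ and the blob price $P_t$ be arbitrary exogenous nonnegative sequences with a known bound. Then Theorem~\ref{thm:main} holds with ratio $400$.
\end{corollary}
\begin{proof}
Put $F_t=G_t+P_t$ and $U_t=P_t/C$. For $S>0$, the quantity $F_t+U_tS$ lies between the true cost and twice the true cost. Run the mechanism as if it paid $F_t+U_tS$. \qed
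\end{proof}

\section{Limits of the Guarantee}\label{sec:limits}

Say that a mechanism has ratio $c$ if $\E[\SC_T]\le c\,\OPT_T+O(1)$ as $T\to\infty$ on every price sequence. The following bounds hold even when the demand curve is known and there is no capacity constraint.

\begin{proposition}\label{prop:limits}
For every integer $h\ge8$ and each statement below, there is an instance with values in $[1,h]$ on which the statement holds.
\begin{enumerate}
\item Every flat fee has ratio at least $h/2$, whatever the posting rule.
\item Every solvent mechanism whose quote in each period is a deterministic function of the prices seen so far has ratio at least $h$.
\item If users arrive only once every $3h$ periods, then every solvent mechanism has ratio at least $(1+\ln h)/4$, even at a constant price. The same holds for steady arrivals if the first block of delay is free.
\end{enumerate}
\end{proposition}
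\begin{proof}
See Appendix~\ref{app}. \qed
\end{proof}

Part 3 uses the equal-revenue instance behind~\cite{dmrs,flss}, and it explains our delay convention. Under the convention of~\cite{wcm}, our mechanism only pays less, while the planner saves at most $a$ per user. So Theorem~\ref{thm:main} holds there with $\OPT_T+a\lambda(0)T$ in place of $\OPT_T$, and part 3 shows that the added term cannot be dropped.

\section{Conclusion}

With steady demand and bounded exogenous gas prices, an L2 needs no forecast and no ongoing subsidy to come within a constant factor of the optimal social cost. Posting and pricing must be designed together for this to work: higher fees pay for longer waits, and longer waits spread the fixed cost of a batch.

The best constant remains open. So do the cases of slowly varying demand, and of gas prices that respond to the sequencer's own postings.

\appendix

\section{Proofs}\label{app}

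We use throughout that $8d_k\le\bar v\le aW$ and $M\le aW/4$. In particular, every trial has $m\le W/4$ and $z\le W$. We also use $e^y\le1+y+y^2$ for $|y|\le1$.

\head{Proof of Property~\ref{prop:margin}.}
Fix a live trial of level $k$ and drop the index $k$. Consider a transaction that joins in the trial's $s$-th offered period.

\emph{Refunds.} Each period through which it waits is offered to the trial, taken by a lower level, or stale. There are at most $m-s+1$ periods of the first kind. By Property~\ref{prop:shape} there are fewer than $2\ell$ of the second, and by the time-out rule there are at most $z$ of the third. We charge the transaction $a(m-s+1)+2d+az$.

\emph{Time-outs.} A transaction that times out adds at most $M$ to the cost of a block, and in that case $z=W$. We charge every transaction $az/4$, which covers this.

\emph{Other postings.} Suppose step 1 posts something in block $t$. Let $j$ be the lowest level with a ripe live trial. Every transaction posted in step 1 has level at least $j$, and $U_t\le d_j$ and $F_t\le n_jd_j$. So a charge of $d$ to every transaction covers the unit costs.

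Call a trial a \emph{sponsor} if its level has $n>1$ and it ends in a block with no ripe live trial below it. A sponsor is ripe when it ends, so $m\ge\ell$. We charge a live sponsor the lump sum $\mu md\ge nd$. In every other live trial, we charge each transaction a further $d$. If $n_j>1$, the trial of level $j$ is a live sponsor and its lump sum covers $F_t$. If $n_j=1$, no sponsor above level $j$ ends in this block, and the further charge on any one posted transaction covers $F_t\le d_j$.

Put $b=d$ for a sponsor and $b=0$ otherwise. Let $N_s$ be the number of the ladder's users with value at least $x=8d$ in the $s$-th offered period. The $N_s$ are independent Poisson variables with mean $\mu$. The trial's fees minus its charges equal
\begin{equation}\label{eq:Y}
Y=\sum_{s=1}^m N_sy_s-\mu mb,\qquad y_s=4d+b-a(m-s+1)-\tfrac54az .
\end{equation}
Since $a(m+1)\le2d$,
\[
\E Y=\mu\bigl(4dm-\tfrac12am(m+1)-\tfrac54azm\bigr)\ge\mu d\,(3m-2.5z).
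\]
Note that $b$ does not depend on the labels of level $k$, so it is deterministic under the conditioning in $(\ast)$. \qed

\head{Proof of Theorem~\ref{thm:lower}.}
We consider only the ladder's users and write $\sigma_j=\sigma_j(T)$.

\emph{Step 1: a sparse set of levels.} Define a set $R$ of levels as follows. It contains $0$, and the member after $j$ is the least $k>j$ with $n_kd_k\ge2n_jd_j$, if there is one. Group each level with the largest member of $R$ that does not exceed it.

Let $k>j$ be in the group of $j\in R$. Then $1\le n_k<2^{1+j-k}n_j\le n_j$. So $n_j>1$, which means $n_j=\mu_j\ell_j$, and
\[
\mu_kd_k\le an_k<2^{1+j-k}\mu_jd_j .
\]
Thus $\mu_kd_k$ sums to at most $3\mu_jd_j$ over the group. Also $H_\mu(x_0)\le8H_\mu(a)$ by concavity. Since $x_k=8d_k$, the left side of the theorem is at most
\begin{equation}\label{eq:step1}
8TH_\mu(a)+48\sum_{j\in R}\mu_jd_j\sigma_j\;\le\;96\Bigl(TH_\mu(a)+\frac12\sum_{j\in R}\mu_jd_j\sigma_j\Bigr).
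\end{equation}

\emph{Step 2: weights.} Fix $j\in R$. If period $t\le T$ is $j$-stale, then none of the $\ell_j$ blocks that follow period $t-\ell_j$ is $j$-cheap. Let $\mathcal G_j$ be the set of users with value at least $x_j$ who arrive in one of these $\sigma_j$ earlier periods. Then $\E|\mathcal G_j|=\mu_j\sigma_j$.

Go through $\mathcal G_j$ in order of arrival and give user $u$ the weight
\[
\omega_{uj}=1-o_u/n_j,
\]
where $o_u$ is the total weight of the users of $\mathcal G_j$ who arrived less than $\ell_j$ time units before $u$. If $0\le o_u\le n_j$, then $\omega_{uj}\in[0,1]$ and
\[
o_u+\omega_{uj}=1+o_u(1-1/n_j)\le n_j .
\]
The next user $u'$ has $0\le o_{u'}\le o_u+\omega_{uj}$. By induction, all weights lie in $[0,1]$, and every open time interval of length $\ell_j$ carries weight at most $n_j$.

Let $L_u$ count the users of $\mathcal G_j$ who arrive less than $\ell_j$ time units after $u$. Summing the definition of the weights gives
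\[
|\mathcal G_j|-\sum_u\omega_{uj}=\frac1{n_j}\sum_u\omega_{uj}L_u .
\]
The weight $\omega_{uj}$ is determined when $u$ arrives. Given the history up to then, $L_u$ has mean at most $\mu_j\ell_j\le n_j$, because arrivals are Poisson. So the right side has mean at most $\E\sum_u\omega_{uj}$, and
\begin{equation}\label{eq:weights}
\E\sum_{u\in\mathcal G_j}\omega_{uj}\ge\tfrac12\mu_j\sigma_j .
\end{equation}

\emph{Step 3: charging the planner.} Fix the arrivals and any plan. Let $c_u$ be the value $v_u$ if $u$ is unserved. Let $c_u=a(w-s)+U_w$ if $u$ arrives in period $s$ and is posted in block $w$. The plan costs $\sum_uc_u+\sum_wF_w$, where $w$ ranges over its posting blocks. We split the pairs $(u,j)$ with $j\in R$ and $u\in\mathcal G_j$ into two kinds.

First take the pairs with $d_j\le c_u$. If $c_u\ge a$, the numbers $d_j=a2^j\le c_u$ sum to at most $2c_u-a$. If $c_u<a$, there are no such pairs and $c_u=v_u$. In both cases,
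\[
\min(v_u,a)+\sum_{j:\,d_j\le c_u}d_j\le2c_u .
\]

Now take a pair with $c_u<d_j$. Since $v_u\ge x_j>d_j$, the user is served. Her block $w$ has $w-s<\ell_j$ and $U_w<d_j$. This block is not $j$-cheap, so $F_w>\nu_jd_j\ge n_jd_j/1.02$. For fixed $w$ and $j$, all such users arrive in $(w-\ell_j,w)$, so their weight is at most $n_j$. Since $n_jd_j$ at least doubles along $R$, the sum of $d_j\omega_{uj}$ over the pairs of this kind with block $w$ is at most
\[
\sum_{j\in R:\;n_jd_j<1.02F_w}n_jd_j\le2.04\,F_w .
\]

Adding the two kinds,
\[
\sum_u\min(v_u,a)+\sum_{j\in R}d_j\sum_{u\in\mathcal G_j}\omega_{uj}\le2.04\Bigl(\sum_uc_u+\sum_wF_w\Bigr).
\]
Take expectations and use \eqref{eq:weights}. The bracket in \eqref{eq:step1} is then at most $2.04\,\OPT_T$, and $96\cdot2.04<196$. \qed

\head{Proof of Proposition~\ref{prop:cal}.}
To test a possibly randomized quote, show it to each user with probability $\bar\lambda/\Lambda$, and quote $\infty$ otherwise. Users then join at rate at most $\bar\lambda$. After $n$ periods, the number who joined, multiplied by $\Lambda/(n\bar\lambda)$, is an unbiased estimate of the rate at which users would accept the quote. Its variance is at most $\Lambda^2/(n\bar\lambda)$. We run a fixed number of tests with fixed tolerances. By Chebyshev's inequality, for a large enough $n$ they all succeed with probability at least $1-\delta$. Suppose they do.

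The function $r$ is nonincreasing and $(\Lambda/a)$-Lipschitz, with $r(\bar v)=0$. Let $\eta=a\bar\lambda/(6\bar v)$. Estimate $r$ to within $\eta$ on a grid from $0$ to $\bar v$ with spacing at most $\eta a/\Lambda$. Let $p$ be the least grid point whose estimate is at most $\bar\lambda-\eta$. It exists because the estimate at $\bar v$ is $0$. Then $r(p)\le\bar\lambda$, which gives \eqref{eq:floor} if $p=0$. If $p>0$, the previous grid point has rate above $\bar\lambda-2\eta$, so $r(p)\ge\bar\lambda-3\eta\ge\bar\lambda/2$. Hence
\[
p(\bar\lambda-r(p))\le3\eta\bar v=a\bar\lambda/2\le a\,r(0)=H_\lambda(a).
\]

Next test the quotes $\max(p+a\xi,x_k)$, which are accepted at rates $\mu_k$. Obtain estimates $e_k$ with $|e_k-\mu_k\ell_k|\le0.01$, and put $\nu_k=\max(1,e_k-0.01)$. Then $\nu_k\le n_k\le\nu_k+0.02\le1.02\,\nu_k$. \qed

\head{Proof of Theorem~\ref{thm:exposure}.}
Fix a level, drop its index, and condition as in $(\ast)$. Put
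\[
\theta=\frac1{200W(a+\Lambda\bar v)},\qquad\kappa=\theta\mu d .
\]
Then $\theta aW\le1/200$ and $\kappa W\le1/200$. Let $I_i$ indicate that trial $i$ is live, and define $Y_i$ by \eqref{eq:Y} whether or not it is live. Put $Z_n=\sum_{i\le n}I_iY_i$. All the variables $I_i$ and $Y_i$ are independent.

\emph{Step 1: one trial.} In \eqref{eq:Y} we have $2d-\frac54az\le y_s\le5d$. So $|y_s|\le\frac54aW$ and $\sum_s|y_s|\le d(5m+2.5z)$. By the Poisson moment generating function and Property~\ref{prop:margin},
\begin{align*}
\ln\E e^{-\theta Y}&=\mu\sum_s(e^{-\theta y_s}-1)+\theta\mu mb\\
&\le-\theta\,\E Y+\theta^2\mu\sum_sy_s^2\;\le\;-\varphi,
\end{align*}
where $\varphi=\kappa(2.96m-2.52z)$. We have $|\varphi|\le2.52\kappa W\le0.0126$, so $\varphi^2\le0.04\kappa(m+z)$. Therefore
\begin{equation}\label{eq:one}
\E e^{-\theta IY}\le1+q(-\varphi+\varphi^2)\le\exp\bigl(-\kappa q\,(2.92m-2.56z)\bigr).
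\end{equation}

\emph{Step 2: the debt.} Let $V=50W$, so that $q_i=e^{-D_i/V}$. Since $D_{i+1}\ge D_i+z_i-m_i$ and $|m_i-z_i|\le W$,
\[
V(q_{i+1}-q_i)\le Vq_i\bigl(e^{(m_i-z_i)/V}-1\bigr)\le q_i(1.02m_i-0.98z_i).
\]
Summing gives $\sum_{i<n}q_i(1.02m_i-0.98z_i)\ge-V$ for every trial $n$. Moreover,
\[
2.92m-2.56z\ge2.7(1.02m-0.98z)+0.1m .
\]
Put $\varepsilon_i=\kappa q_im_i/10$. Multiplying the bounds \eqref{eq:one} and using $\kappa V\le1/4$,
\begin{equation}\label{eq:many}
\E e^{-\theta Z_{n-1}}\le\exp\Bigl(2.7\kappa V-\sum_{i<n}\varepsilon_i\Bigr)\le2\exp\Bigl(-\sum_{i<n}\varepsilon_i\Bigr).
\end{equation}

\emph{Step 3: the running trial.} A transaction is charged $8d-y_s\le6d+\frac54aW\le2aW$ in total. While queued, it adds a further $a+M\le aW$ to the exposure. So if trial $n$ is live, its contribution to the exposure never exceeds
\[
C_n=3aW\sum_sN_s+\mu m_nd ,
\]
where the sum runs over its offered periods. From the start of trial $n$ to the start of the next, the level therefore contributes at most
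\[
X_n=-Z_{n-1}+I_nC_n .
\]
Put $X_0=0$. Since $-Y_n\le C_n$, we have $-Z_n\le X_n$ for all $n\ge0$.

Using $3\theta aW\le0.015$, $d\le aW/8$ and $am_n\le2d$,
\[
\ln\E e^{\theta C_n}=\mu m_n(e^{3\theta aW}-1)+\theta\mu m_nd\le3.2\,\theta\mu m_naW\le0.032 .
\]
So $\E e^{\theta C_n}-1\le4\theta\mu m_naW\le4\kappa m_nW$, and
\begin{equation}\label{eq:run}
\E e^{\theta I_nC_n}-1\le40W\varepsilon_n .
\end{equation}

\emph{Step 4: all times.} Since $-Z_{n-1}\le X_{n-1}$,
\[
e^{\theta X_n}\le e^{\theta X_{n-1}}+e^{-\theta Z_{n-1}}\bigl(e^{\theta I_nC_n}-1\bigr).
\]
The last term is nonnegative and its two factors are independent. By \eqref{eq:many} and \eqref{eq:run},
\[
\E\sup_ne^{\theta X_n}\le1+80W\sum_n\varepsilon_n\exp\Bigl(-\sum_{i<n}\varepsilon_i\Bigr)\le100W .
\]
Here the sum is at most $e^{0.01}\int_0^\infty e^{-y}\,dy$, because every $\varepsilon_n\le0.01$. By Markov's inequality, $\sup_nX_n$ exceeds $\theta^{-1}\ln(100JW/\delta)=B_1/J$ with probability at most $\delta/J$. This bound holds for every outcome of the lower coins, so it holds unconditionally. The charges cover all payments, so the exposure is at most the sum of the $J$ contributions. A union bound finishes the proof. \qed

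\head{Proof of Theorem~\ref{thm:main}.}
\emph{Solvency.} An arrival raises the exposure by at most $a+M$. Posting the whole queue costs at most $(a+M)Q$, refunds included, so it does not raise the exposure. The guard therefore keeps the exposure at most $B$. The treasury is at least $B$ minus the exposure, so it is never negative.

\emph{Congestion.} This follows from Proposition~\ref{prop:cal}, since only eligible users join after calibration.

\emph{The guard.} Couple the mechanism with a copy that has no guard. The calibration phase of the copy adds at most $a+M$ per user to the exposure. By Markov's inequality, this total exceeds $(a+M)\Lambda T_0/\delta$ with probability at most $\delta$. Calibration fails with probability at most $\delta$. If it succeeds, the ladder adds more than $B_1$ with probability at most $\delta$, by Theorem~\ref{thm:exposure}. If none of these three events occurs, the guard never fires. Let $\tau$ be the first time at which the guard fires or calibration ends in failure. Then $\Pr(\tau<\infty)\le3\delta$.

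\emph{Social cost.} The exposure at the end of period $T$ is at most $B$. Hence $\SC_T$ is at most $B$ plus a sum over users, in which a user contributes her credited fee if she joins and her value otherwise. No user contributes more than her value. We bound four groups of users in expectation.

The users of the calibration phase contribute at most $\Lambda\bar vT_0$.

Since $\tau$ is a stopping time, the users who arrive after $\tau$ contribute at most $3\delta TH_\lambda(\bar v)$. By concavity, $H_\lambda(\bar v)\le(\bar v/a)H_\lambda(a)$. So this is at most $TH_\lambda(a)\le\OPT_T$.

The remaining users arrive after a successful calibration and are treated as in the unguarded copy. Condition on the calibration, and bound their contribution by that of all later users in the copy. An eligible user of value $v$ contributes $\min(v,f_t)$. The fee $f_t$ is independent of the arrivals, so these users contribute $\sum_t\E H_\mu(f_t)$. We have $H_\mu(x_{k+1})-H_\mu(x_k)\le\mu_kx_k$ and $H_\mu(\infty)=H_\mu(x_J)$. Therefore
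\[
H_\mu(f_t)\le H_\mu(x_0)+\sum_{k<J}\mu_kx_k\mathbf 1_{\{f_t>x_k\}} .
\]
Apply Theorems~\ref{thm:fees} and~\ref{thm:lower} to the periods after calibration. Removing users does not raise the planner's cost, so the eligible users contribute at most $196\,\OPT_T$.

An ineligible user has $v<p+a$, so $v\le\min(v,p)+\min(v,a)$. Every eligible user has $\min(v,p)=p$. By \eqref{eq:floor}, the ineligible users contribute per period at most
\[
H_\lambda(p)-p\,r(p)+H_\lambda(a)\le H_\lambda(p)-p\bar\lambda+2H_\lambda(a).
\]
The planner's unserved value is at least $\sum_u\min(v_u,p)$ minus $p$ times the number of users it serves. So $\OPT_T\ge T(H_\lambda(p)-p\bar\lambda)$. With \eqref{eq:base}, the ineligible users contribute at most $3\,\OPT_T$.

The coefficients of $\OPT_T$ add up to $1+196+3=200$. \qed

\head{Proof of Proposition~\ref{prop:limits}.}
In parts 1 and 2, let $a=1$ and $F_t=0$. Users arrive at rate $1$ and all have value $h$.

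\emph{Part 1.} Let $L=M=2h^2$. Prices repeat every $Lh$ blocks, with $U_t=L$ on $L$ consecutive blocks and $U_t=0$ on the others. The planner rejects the users whose next block is expensive and posts the others at once. This costs at most $2$ per period on average.

A flat fee above $h$ loses $h$ per period. A flat fee of at most $h$ admits everyone. A user who arrives just before the $i$-th last expensive block then costs at least $i$. This sums to at least $L^2/2$ per cycle, which is again $h$ per period.

\emph{Part 2.} Let $M=2h$, and call a period \emph{open} if its quote is at most $h$. Put $U_t=M$ if one of the periods $t-2h,\dots,t-1$ is open, and $U_t=0$ otherwise. The quotes are deterministic functions of the prices, so this defines a fixed sequence by induction.

A user who joins pays at most $h$. Within $2h$ blocks she costs at least $2h$, in gas or in refunds. If $n$ of the first $T$ periods are open, the expected treasury after block $T+2h$ is therefore at most $B-hn+2h^2$. Solvency bounds $n$. So from some time on, no period is open and all prices are zero. The mechanism then loses $h$ per period, while the planner pays $1$.

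\emph{Part 3.} In each period with arrivals, let $\lambda(g)=\min(h,h/g)$ for $g\le h$, and $\lambda(g)=0$ for $g>h$. Let $F_t=3h$ and $U_t=0$. Call such a period \emph{used} if someone joins in it. The first user to join pays at most $h$, and after that revenue accrues at an expected rate of at most $h$. So the period's expected revenue is at most $2h\Pr(\text{used})$.

For arrivals once every $3h$ periods, let $a=1$. The $3h$ blocks after a used period contain a posting or at least $3h$ in refunds, and these windows are disjoint. For steady arrivals with a free first block, let $a=3h$. The block after a used period then costs at least $3h$, whether or not the sequencer posts.

In both cases, solvency bounds the expected number of used periods by $B/h$. So the expected total value served is $O(1)$. Up to this constant, the mechanism loses $H_\lambda(h)=h(1+\ln h)$ per period with arrivals. The planner serves everyone in the next block and pays at most $4h$ per such period in expectation. \qed

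\end{document}
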